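# Convex synthesis of adaptive controllers for polynomial systems from noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study input-affine polynomial systems whose constant coefficients are confined to an ellipsoid by noisy data and prior knowledge. Designs that seek a common Lyapunov function can fail even when every system in the ellipsoid is controllable. Adaptive control avoids this requirement, but its Lyapunov formulation is not convex. We show that density functions make adaptive design convex. One inequality, linear in the unknowns, yields the feedback, the update law and a density function for every compatible system.

Our main theorem shows that the resulting hierarchy of sum of squares programs is exact. Fix an input bound and an exponential decay rate, measured in a gauge and a normalized time determined by a choice of weights. Then one of the programs is feasible if and only if each compatible system can exceed that rate with open-loop inputs. This holds in turn if and only if a single causal, possibly randomized, controller does so for all of them.

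The computed controller has one state per unknown coefficient. In continuous time it achieves convergence from almost all initial states. With sampling, random initialization and a small random dither, it achieves convergence from every initial state with probability one.

## 1 Introduction

Measurements can determine a stabilizing controller without determining the system [2]. For linear systems with bounded noise, the matrix S-lemma characterizes when this happens, provided that a common quadratic Lyapunov function is sought [3]. For polynomial systems, sufficient conditions based on sums of squares (SOS) appear in [4, 5]. Huang, Camlibel, Carloni and van Waarde [1] allow prior knowledge of some coefficients. They combine Rantzer's density functions [6, 7] with an S-lemma for ellipsoids, and then check the resulting controller with a common Lyapunov function.

That approach leaves three gaps. A common certificate need not exist. The denominator of the density must be guessed. Finally, the convex step gives convergence only from almost all initial states, and the subsequent check can fail. Feasibility of these programs therefore does not characterize when the data suffice for stabilization.

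Our starting point is the observation, used in [1], that the density inequality is affine in the unknown parameter vector $v$. We add a controller state $\xi$ and multiply the density by a factor proportional to $e^{Nv^\top\xi}$. A suitable update law for $\xi$ then cancels $v$ from the inequality, and what remains is still linear in the decision variables.

The contributions are as follows.

1. We give a convex program that computes the feedback, the update law and the certificate of an adaptive controller together (Theorem 1). Unknown coefficients may be unmatched and may multiply the input.
2. We show that, with an explicit margin in the inequality, a small dither turns convergence from almost all initial states into almost sure convergence from every initial state (Theorem 1).
3. We prove that the hierarchy is necessary and sufficient for informativity for exponential stabilization in normalized time (Theorem 2). The condition is equivalent to open-loop controllability of each compatible system at the same rate. Thus the best guaranteed rate is the same whether or not the model is known.
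4. For the rational densities used in [1], we convert any polynomially parameter-dependent certificate with positive definite Gram matrices into a single adaptive controller, with convergence from almost all initial states (Theorem 4).

The exactness result has a definite scope. It concerns exponential decay relative to chosen weights, which requires the homogeneous approximations at zero and at infinity to be null controllable as well (Corollary 3). As in [1], noise affects the recorded data, and the closed loop is analyzed without disturbances.

Section 2 states the problem and Section 3 discusses earlier methods. Section 4 contains the results, Section 5 the examples and Section 6 the proofs. Section 7 concludes.

## 2 Notation and problem formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^\ell$, and $S^{n-1}$ for the unit sphere of $\mathbb R^n$. The derivative of a function $g$ along a vector field $X$ is $Xg$. Probability is denoted by $\mathbb P$.

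### 2.2 Problem formulation

Let $F$ be a known polynomial vector with $F(0)=0$, and let $G$ be a known polynomial matrix. The data are finitely many samples satisfying

$$
\dot x(t_i)=A_{\rm true}F(x(t_i))+B_{\rm true}G(x(t_i))u(t_i)+w(t_i),\qquad \sum_i\|w(t_i)\|^2\le\Phi ,
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\Phi$ is known. All but $\ell$ entries of $(A_{\rm true},B_{\rm true})$ are given. Let $\Sigma$ be the set of pairs $(A,B)$ compatible with the data and these entries.

**Assumption 1.** The set $\Sigma$ is bounded.

This follows from the rank assumption in [1]. The set $\Sigma$ is then an ellipsoid, possibly a single point, so the compatible systems can be written as

$$
\dot x=f(x,u,v):=\sum_{i=0}^{\ell}v_i\big(A_iF(x)+B_iG(x)u\big),\qquad v_0=1,\quad v=(v_1,\dots,v_\ell)\in\mathbb B . \tag{1}
$$

A global decay rate for a polynomial system requires a time scale near zero and near infinity. We fix these by weights, as in the theory of homogeneous approximations [8]. Assign positive integer weights $r_1,\dots,r_{n+m}$ and $s_1,\dots,s_{n+m}$ to the variables $(x,u)$, and choose integers $k_0\ge0$ and $k_\infty$.

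**Assumption 2.** For all $v\in\mathbb B$, each monomial in the $i$th component of $f$ has $r$-weighted degree at least $r_i+k_0$ and $s$-weighted degree at most $s_i+k_\infty$.

Such a choice always exists: take $r_i=1$, $k_0=0$ and $k_\infty$ large. Keeping only the monomials that attain the first bound gives the *approximation at zero* $f^0$. Keeping those that attain the second gives the *approximation at infinity* $f^\infty$.

Fix an input level $\gamma>0$ and put

$$
x_i=\theta_i\,p^{r_i}q^{-s_i},\qquad u_j=\gamma\,\nu_j\,p^{r_{n+j}}q^{-s_{n+j}},\qquad \theta\in S^{n-1},\quad p\in(0,1),\quad q=1-p . \tag{2}
$$

For $x\neq0$, the function $\sum_i x_i^2p^{-2r_i}q^{2s_i}$ of $p$ decreases strictly from $\infty$ to $0$. Hence $(\theta,p)$ are smooth coordinates on $\mathbb R^n\setminus\{0\}$.

The *gauge* of $x$ is $\sigma=p/q$. It equals $\|x\|$ when the state weights are all one. A measurable input is *admissible* if $\nu\in[-1,1]^m$. The *normalized time* $\tau$ is defined by

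$$
d\tau=\frac{p^{k_0}q^{-k_\infty}}{\theta^\top E\theta}\,dt,\qquad E=\operatorname{diag}(r_iq+s_ip)_{i=1}^n .
$$

For a linear system with unit weights and $k_0=k_\infty=0$, we have $\tau=t$, and admissibility means $|u_j|\le\gamma\|x\|$.

**Definition 1.** Let $\lambda\ge0$. The data are *informative for stabilization with rate $\lambda$* if there are $C,\delta>0$ and a causal controller that generates admissible inputs from $x$, without knowing $v$, such that

$$
\mathbb P\big(\sigma(\tau)>e^{-(\lambda+\delta)\tau}\sigma(0)\big)\le Ce^{-\delta\tau}\qquad\text{for all }\tau\ge0,\ x(0)\ne0,\ v\in\mathbb B. \tag{3}
$$

The controller may be dynamic, discontinuous or randomized.

We will see that $\log\sigma$ has bounded derivative with respect to $\tau$. For a deterministic controller, (3) is therefore a uniform global exponential bound. In general, a union bound over integer times gives two conclusions. First, $x\to0$ almost surely. Second, $\mathbb P(\sup_\tau\sigma(\tau)>K\sigma(0))\to0$ as $K\to\infty$, uniformly in $x(0)$ and $v$. Since $k_0\ge0$, convergent solutions exist for all $t\ge0$.

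**Definition 2.** A system (1) is *controllable with rate $\lambda$* if there are $C,\delta>0$ such that, for each $x(0)\ne0$, some admissible input gives $\sigma(\tau)\le Ce^{-(\lambda+\delta)\tau}\sigma(0)$ for all $\tau\ge0$.

Here the input and the constants may depend on $v$.

**Problem 1 (Informativity).** Characterize informativity with rate $\lambda$ by convex conditions.

**Problem 2 (Controller design).** Obtain a controller satisfying (3) from a solution of these conditions.

## 3 Connection to previous work

Informativity is defined in [1] through a common Lyapunov function. This can fail for a family of controllable systems. Consider

$$
\dot x_1=(1+\|x\|^2)x_1+u,\qquad \dot x_2=2(1+\|x\|^2)x_2+\beta u , \tag{4}
$$

where only $\beta$ is unknown. The sample $x=0$, $u=1$, $\dot x=(1,2)$ with $\Phi=1$ gives $\beta\in[1,3]$.

Suppose that some static feedback admits a common $C^1$, radially unbounded, strict Lyapunov function $V$. For $e=\pm1$, let $H_e(\beta)>0$ be the maximum of $e(x_2-\beta x_1)$ on $\{V\le1\}$. At a maximizer, $\nabla V$ is a positive multiple of $e(-\beta,1)$, so the input drops out of $\dot V$. The inequality $\dot V<0$ becomes $-ex_1>2H_e(\beta)/\beta$. Evaluating at the maximizers for $\beta=1$ and $\beta=3$ gives

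$$
H_e(3)>5H_e(1),\qquad H_{-e}(1)>\tfrac13H_e(3).
$$

Thus $H_{-e}(1)>\frac53H_e(1)$ for both signs, a contradiction.

Adaptive control dispenses with a common Lyapunov function. In the formulation of Krstić and Kokotović [9], one seeks $V(x,\hat v)$ that decreases for the plant with parameter $\hat v+\Gamma\nabla_{\hat v}V$, where $\Gamma$ is the adaptation gain. This condition contains products of derivatives of the unknown function.

The designs in [10, 11] start from a given parameter-dependent feedback or control Lyapunov function and add an identifier or an adaptation law. Moment relaxations have been used to validate a given adaptive controller [12]. For discrete-time linear systems, every compact set of stabilizable systems admits a nonlinear dynamic stabilizer [13]. We know of no earlier exact convex formulation of adaptive design for polynomial systems.

Several ingredients below are established ideas:

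- The substitution $u=c/a$ is from [6, 7].
- For a known model, asymptotic controllability implies stabilizability by sampled feedback [14]. Polynomial densities approximate optimal controllers on compact sets [15].
- The leakage term in our update law is the $\sigma$-modification of [16].
- Densities for systems driven by noise are studied in [17], with conclusions for almost all initial states.
- Our comparison of a volume decay rate with a Lipschitz constant resembles estimates for invariance entropy [18].

## 4 Methodology

### 4.1 Alternative description of the systems in $\Sigma$

Define $\bar f$ by $\bar f_i=p^{-r_i-k_0}q^{s_i+k_\infty}f_i$, where $f_i$ is the $i$th component of $f$. By Assumption 2, $\bar f$ is a polynomial in $(\theta,p,\nu,v)$. Put $y=\log\sigma$, and let a prime denote $d/d\tau$. Differentiating (2) gives $\theta'+E\theta\,y'=(\theta^\top E\theta)\bar f$. Since $\theta^\top\theta'=0$,

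$$
\theta'=(\theta^\top E\theta)\bar f-(\theta^\top\bar f)E\theta,\qquad y'=\omega:=\theta^\top\bar f,\qquad p'=pq\,\omega . \tag{5}
$$

We regard (5) as a system on the cylinder $\mathcal Z=S^{n-1}\times\mathbb R$, with state $z=(\theta,y)$ and the product metric. In the coordinates $(\theta,p)$ it is polynomial. It extends to the compact set $\bar{\mathcal Z}=S^{n-1}\times[0,1]$, whose faces $p=0$ and $p=1$ are invariant. With $\nu_0=1$, write it as

$$
z'=X(z,\nu,v)=\sum_{i=0}^{\ell}\sum_{j=0}^m v_i\nu_jX_{ij}(z).
$$

Since $\partial_y=pq\,\partial_p$, divergences on $\mathcal Z$ of these vector fields are polynomials in $(\theta,p)$.

Let $L$ bound the norm of the covariant derivative of $X(\cdot,\nu,v)$ on $\mathcal Z$, for all $\nu\in[-1,1]^m$ and $v\in\mathbb B$. Such a bound can be computed from the coefficients. Two solutions with the *same input* $\nu$ and the same $v$ satisfy

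$$
\operatorname{dist}(z(\tau),z^*(\tau))\le e^{L\tau}\operatorname{dist}(z(0),z^*(0)). \tag{6}
$$

Fix any $\mu>nL$.

### 4.2 Data-driven control design

The controller state is $\xi\in\mathbb R^\ell$. It enters the design through the point

$$
\eta=(\eta_0,\dots,\eta_\ell)=\frac{(1,\xi)}{\sqrt{1+\|\xi\|^2}}
$$

of the upper hemisphere. The vector $\bar\eta=(\eta_1,\dots,\eta_\ell)\in\mathbb B$ plays the role of a parameter estimate. Write $\partial_i=\partial/\partial\xi_i$. Because $\partial_i\eta_k=\eta_0(\delta_{ik}-\eta_i\eta_k)$, the operators

$$
D_i=\eta_i+\frac1N(\eta_i-\partial_i),\qquad i=1,\dots,\ell,
$$

preserve polynomials in $\eta$. Here $N>0$ is a design constant.

The decision variables are polynomials $a=c_0$ and $c=(c_1,\dots,c_m)$ in $(\theta,p,\eta)$. With $\alpha>0$ and $\rho_0=e^{-\alpha y}$, define

$$
R_i=\rho_0^{-1}\sum_{j=0}^m\operatorname{div}_z(\rho_0c_jX_{ij}),\qquad Q=R_0+\sum_{i=1}^{\ell}D_iR_i . \tag{7}
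$$

These are polynomials, and they depend linearly on $(a,c)$.

Let $\mathcal M_k$ consist of the polynomials

$$
g_0+p(1-p)g_1+\eta_0g_2+(\|\theta\|^2-1)g_3+(\|\eta\|^2-1)g_4,
$$

where $g_0,g_1,g_2$ are SOS and each term has degree at most $k$. The design program is

$$
a-1\in\mathcal M_k,\qquad a\pm c_j\in\mathcal M_k\ \ (j=1,\dots,m),\qquad Q-(\mu+\alpha\lambda)a\in\mathcal M_k . \tag{8}
$$

For fixed $(\alpha,N,k)$, this is a semidefinite program whose size does not depend on the number of samples. With $R=(R_1,\dots,R_\ell)$, a solution defines the controller

$$
\nu=K(z,\xi):=\frac ca,\qquad \xi'=U(z,\xi):=-\frac{R}{Na}-\epsilon\xi . \tag{9}
$$

We also use a sampled version of (9), with period $h$ and dither radius $\varrho\le\frac12$. Draw $\xi^0$ uniformly from $\mathbb B$. Independently, draw $d_0,d_1,\dots$ uniformly from the ball of radius $\varrho$ in $\mathbb R^{n+1}$. With $\Pi(\theta,y)=(\theta/\|\theta\|,y)$, set

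$$
\hat z_j=\Pi(z(jh)+d_j),\qquad \nu(\tau)=K(\hat z_j,\xi^j)\ \text{ on }[jh,(j+1)h),\qquad \xi^{j+1}=\xi^j+hU(\hat z_j,\xi^j). \tag{10}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(a,c)$ solve (8). For every sufficiently small $\epsilon>0$, the following statements hold.*

*(i) Under (9), the input is admissible and $\xi$ is bounded. For each $v\in\mathbb B$ and almost every $(x(0),\xi(0))$, the state $x$ tends to zero and $\sigma(\tau)=O(e^{-\lambda\tau})$.*

*(ii) For all sufficiently small $h,\varrho>0$, the controller (10) has bounded state, generates admissible inputs and satisfies (3).*

The proof is in Section 6.2. Part (ii) covers every $x(0)\neq0$, so no separate verification of the controller is needed.

### 4.3 Necessary and sufficient conditions

The next theorem is the main result. Together with Theorem 1, it solves Problems 1 and 2.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\gamma>0$, $\lambda\ge0$ and $\mu>nL$. The following statements are equivalent.*

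*(i) The data are informative for stabilization with rate $\lambda$.*

*(ii) Every system in $\Sigma$ is controllable with rate $\lambda$.*

*(iii) The program (8) is feasible for some positive integers $\alpha$, $N$ and $k$.*

The proof is in Section 6.3. Statement (ii) involves no feedback, no Lyapunov function and no identifiability condition.

If the input level is free, (ii) takes a simpler form. Call a system *approximately null controllable* if every state can be steered arbitrarily close to the origin by a bounded input on a finite interval.

**Corollary 3.** *Let Assumptions 1 and 2 hold, and let $\lambda=0$. The statements of Theorem 2 hold for some $\gamma>0$ if and only if, for every $v\in\mathbb B$, the three systems defined by $f$, $f^0$ and $f^\infty$ are approximately null controllable.*

The proof is in Section 6.4.

**Remark 1.** There is no computable bound on $(\alpha,N,k)$ in general. For a known homogeneous system without inputs, take unit weights and let $k_0=k_\infty$ be its degree minus one. Then (ii) with $\lambda=0$ is global asymptotic stability, which is undecidable [19].

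### 4.4 Design with a prescribed denominator

Some stabilizable systems fail Corollary 3 for the chosen weights. The same adaptive mechanism applies to the rational densities of [1, 7], which require no weights.

In this subsection we use the original state, input and time. Let $X_{i0}=A_iF$, and let $X_{ij}$ be the $j$th column of $B_iG$. Take $\rho_0=b^{-\alpha}$, where $\alpha>0$ and the polynomial $b$ is positive away from the origin. Define $R_i$ and $Q$ by (7) with these choices.

The operators $D_i$ commute, as shown in Section 6.5. For a polynomial $g(x,v)$, we may therefore define

$$
\tilde g(x,\eta)=g(x,D_1,\dots,D_\ell)\,1 .
$$

**Theorem 4.** *Let Assumption 1 hold. Let $a(x,v)$ and $c(x,v)$ be polynomials such that $c(0,v)=0$ and*

$$
a=Z_1^\top P_1(v)Z_1,\qquad b\Big(R_0+\sum_{i=1}^{\ell}v_iR_i\Big)=Z_2^\top P_2(v)Z_2 . \tag{11}
$$

*Here $P_1,P_2$ are polynomial matrices that are positive definite on $\mathbb B$. The polynomial vector $Z_1(x)$ has no zeros, and the polynomial vector $Z_2(x)$ has none except possibly the origin. Suppose that $aF/(b^\alpha\|x\|)$ and $Gc/(b^\alpha\|x\|)$ are integrable on $\{\|x\|\ge1\}$ for each $v\in\mathbb B$.*

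*Then, for all sufficiently large $N$, the controller*

$$
u=\frac{\tilde c}{\tilde a},\qquad \dot\xi_i=-\frac{R_i[\tilde a,\tilde c]}{N\tilde a},\qquad i=1,\dots,\ell,
$$

*defined for $x\ne0$, gives $x(t)\to0$ for each $v\in\mathbb B$ and almost every $(x(0),\xi(0))$.*

Here $R_i[\tilde a,\tilde c]$ denotes (7) evaluated at $(\tilde a,\tilde c)$. The proof is in Section 6.5. Condition (11) is convex. It is the model-based density condition, with a different feedback allowed for each system. In particular, $c$ may cancel terms whose coefficients are unknown.

## 5 Illustrative examples

**Example 1.** For (4), take $r=(1,1,1)$, $s=(1,1,3)$, $k_0=0$ and $k_\infty=2$. Away from the origin, $f$, $f^0$ and $f^\infty$ all become

$$
\dot x=\operatorname{diag}(1,2)x+(1,\beta)^\top u
$$

after rescaling time and input. This linear system is controllable for $\beta\in[1,3]$. By Corollary 3, the hierarchy (8) is feasible for $\lambda=0$ and some $\gamma$, although no common Lyapunov function exists.

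Likewise, for linear systems with unit weights and $k_0=k_\infty=0$, the hierarchy with $\lambda=0$ is feasible for some $\gamma$ exactly when every pair in $\Sigma$ is stabilizable.

**Example 2.** The prior knowledge in [1, Example 2] leads to the family

$$
\dot x_1=\beta_1x_1+\beta_2x_2+\beta_3x_1^2,\qquad \dot x_2=\beta_4u .
$$

Take $r=(1,1,1)$, $s=(1,2,3)$, $k_0=0$ and $k_\infty=1$. Then $f^0$ omits $\beta_3x_1^2$, and $f^\infty$ omits $\beta_1x_1$. If $\beta_2\beta_4\ne0$, all three systems are globally feedback linearizable. If $\beta_2\beta_4=0$, then $f^\infty$ is not approximately null controllable.

Hence, for $\lambda=0$ and a suitable $\gamma$, the hierarchy is feasible exactly when $\beta_2\beta_4\neq0$ throughout $\Sigma$. No denominator has to be guessed.

**Example 3.** Consider

$$
\dot x_1=\beta_1u_1,\qquad \dot x_2=\beta_2u_2,\qquad \dot x_3=\beta_3x_1u_2,
$$

with $\beta_1\beta_2\beta_3\ne0$ throughout $\Sigma$. By Brockett's condition [20], no continuous static feedback stabilizes even one of these systems. Take $r=s=(1,1,2,1,1)$ and $k_0=k_\infty=0$. Then $f=f^0=f^\infty$ is controllable. For some $\gamma$, the hierarchy therefore yields one controller (10) that works for the whole family and every nonzero initial state.

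## 6 Proofs

### 6.1 A parameter-free divergence identity

Define

$$
W_v(\xi)=\exp\Big(Nv^\top\xi-(N+1)\sqrt{1+\|\xi\|^2}\Big).
$$

The following identity holds for any smooth vector fields $X_{ij}$, any smooth positive $\rho_0(z)$, and any smooth $(a,c)$ with $a>0$.

**Lemma 5.** *Let $Y_v$ be the closed-loop vector field obtained from (9) with $\epsilon=0$, and put $\rho_v=W_v\rho_0a$. Then*

$$
\operatorname{div}(\rho_vY_v)=W_v\rho_0\,Q .
$$

**Proof.** The $z$-component of $\rho_vY_v$ is $W_v\rho_0\sum_{i,j}v_ic_jX_{ij}$. Its divergence is

$$
W_v\rho_0\Big(R_0+\sum_{i\ge1}v_iR_i\Big).
$$

The $\xi_i$-component is $-W_v\rho_0R_i/N$. Since $\partial_iW_v=(Nv_i-(N+1)\eta_i)W_v$, its derivative with respect to $\xi_i$ is $W_v\rho_0(D_iR_i-v_iR_i)$. Adding these terms cancels $v$. $\square$

### 6.2 Proof of Theorem 1

Throughout, $C$ denotes constants that may depend on the design, but not on $v$, the time or the initial plant state.

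*Step 1: the closed-loop inequality.* By (8), we have $a\ge1$, $|c_j|\le a$ and $Q\ge(\mu+\alpha\lambda)a$ on $\mathcal Z\times\mathbb R^\ell$. In particular, the inputs are admissible.

Now let $Y_v$ include the leakage term $-\epsilon\xi$. This adds to $\operatorname{div}(\rho_vY_v)/\rho_v$ the quantity

$$
-\epsilon\Big(\ell+\frac{\xi^\top\nabla_\xi a}{a}+Nv^\top\xi-(N+1)\bar\eta^\top\xi\Big).
$$

The function $\xi^\top\nabla_\xi a$ is a polynomial in $(\theta,p,\eta)$, because $\xi_i\eta_0=\eta_i$, and so it is bounded. Also, $v^\top\xi\le\|\xi\|$ and $\bar\eta^\top\xi\ge\|\xi\|-1$. The added quantity is therefore at least $-C\epsilon$. For small $\epsilon$, Lemma 5 gives

$$
\operatorname{div}(\rho_vY_v)\ge\mu_1\rho_v,\qquad\text{with }\mu_1>nL+\alpha\lambda . \tag{12}
$$

Fix such an $\epsilon$. Let $\Xi$ be a closed ball about the origin with radius at least $\max\{1,\ \epsilon^{-1}\sup\|R/(Na)\|\}$. It is forward invariant for the controller state in (9), and also in (10) when $h\epsilon\le1$. This proves the boundedness claims. On $\mathcal Z\times\Xi$,

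$$
C^{-1}e^{-\alpha y}\le\rho_v\le Ce^{-\alpha y}. \tag{13}
$$

*Step 2: a volume estimate.* Fix $\mu_2\in(nL+\alpha\lambda,\mu_1)$. Let $\Psi$ be an injective $C^1$ map of $\mathcal Z\times\Xi$ into itself whose Jacobian $J_\Psi$ satisfies

$$
(\rho_v\circ\Psi)\,J_\Psi\ge e^{\mu_2T}\rho_v . \tag{14}
$$

For real $y_0$ and $H$, let $S$ be the set of points with $y\le y_0+1$ whose image has $y\ge y_0-H$. By change of variables,

$$
\int_S\rho_v\le e^{-\mu_2T}\int_{\{y\ge y_0-H\}}\rho_v .
$$

With (13), this gives

$$
\operatorname{vol}S\le Ce^{\alpha H-\mu_2T}. \tag{15}
$$

*Step 3: part (i).* By (12) and Liouville's formula, the time-$T$ map of $Y_v$ satisfies (14). Choose $\lambda_1>\lambda$ with $\alpha\lambda_1<\mu_2$, and use $H=\lambda_1T$ for $T=1,2,\dots$. The bounds (15) are summable.

By the Borel–Cantelli lemma, almost every initial point with $y\le y_0+1$ has $y(T)<y_0-\lambda_1T$ for all large integers $T$. Since $y'$ is bounded, and $y_0$ and the radius of $\Xi$ can be arbitrarily large, part (i) follows.

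*Step 4: sampling with a fixed dither.* Take $\Xi$ of the smallest permitted radius. Let $\Psi_{h,d}$ be the map $(z(jh),\xi^j)\mapsto(z((j+1)h),\xi^{j+1})$ defined by (10) when $d_j=d$.

On $\mathcal Z\times\Xi$, the derivatives of $X$, $K$, $U$ and $\log\rho_v$ of each positive order are bounded, uniformly in $v$. Indeed, $\bar{\mathcal Z}\times\Xi$ is compact and $\partial_y=pq\,\partial_p$. Consequently $\Psi_{h,d}$ differs from the identity by $O(h)$ in the uniform $C^1$ norm. It is therefore injective for small $h$.

The function

$$
\Lambda=\log\frac{(\rho_v\circ\Psi_{h,d})\,J_{\Psi_{h,d}}}{\rho_v}
$$

vanishes at $h=0$ and has bounded second derivatives in $(h,d)$. At $(h,d)=(0,0)$, its $h$-derivative is $\operatorname{div}(\rho_vY_v)/\rho_v$. Thus

$$
\Lambda\ge h\big(\mu_1-C(h+\varrho)\big)\ge h\mu_2
$$

for small $h$ and $\varrho$. Fix such values. For *every* dither sequence, the composition of $j$ steps satisfies (14), and hence (15), with $T=jh$.

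*Step 5: every initial state.* Choose $\delta>0$ such that

$$
\mu_2\ge n(L+2\delta)+\alpha(\lambda+2\delta)+\delta .
$$

Fix $v$, an initial state $z^*(0)$ with last coordinate $y_0$, and $T=jh$. Put $\kappa=e^{-(L+2\delta)T}$.

Consider a second copy of the closed loop with the same $v$ and $\xi^0$. Let its initial state $z(0)$ be uniformly distributed in the geodesic ball of radius $\kappa$ about $z^*(0)$. This ball has volume at least $\kappa^n/C$. Apply (15) for each dither sequence, and then average over the sequences. We obtain

$$
\mathbb P\big(y(T)\ge y_0-(\lambda+2\delta)T-1\big)\le C\kappa^{-n}e^{\alpha(\lambda+2\delta)T-\mu_2T}\le Ce^{-\delta T}. \tag{16}
$$

We now couple the dithers of the two copies. As long as their dithered measurements have agreed, their controller states and inputs agree. By (6), their plant states are then at distance at most $\kappa e^{LT}=e^{-2\delta T}$ up to time $T$.

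Given such a past, the next two dithered measurements are uniform on two balls of radius $\varrho$ in $\mathbb R^{n+1}$, with centers at most $e^{-2\delta T}$ apart. These distributions have total variation distance at most $Ce^{-2\delta T}$. The measurements can therefore be made to coincide except with that probability, without changing the law of either dither sequence.

The coupling fails before time $T$ with probability at most $Cje^{-2\delta T}\le Ce^{-\delta T}$. If it succeeds, then $|y^*(T)-y(T)|\le1$. Together with (16), this gives

$$
\mathbb P\big(y^*(T)>y_0-(\lambda+2\delta)T\big)\le Ce^{-\delta T}.
$$

Because $y'$ is bounded, (3) follows for all large $\tau$. Increasing $C$ covers the remaining times. $\square$

### 6.3 Proof of Theorem 2

Theorem 1 shows that (iii) implies (i).

Suppose that (i) holds, and choose $T>0$ with $Ce^{-\delta T}<1$. For every $v$ and every initial state, some realization of the controller's input gives $y(T)\le y(0)-(\lambda+\delta)T$. Concatenating such inputs proves (ii), since $y'$ is bounded.

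It remains to show that (ii) implies (iii). For a solution of (5) starting at $z\in\bar{\mathcal Z}$, write

$$
I_T(z,\nu,v)=\int_0^T\omega\,d\tau .
$$

By Gronwall's inequality, $I_T$ is Lipschitz in $(z,v)\in\bar{\mathcal Z}\times\mathbb B$, uniformly over admissible inputs. It is also continuous in $\nu$ for the $L^1$ norm.

*Step 1: finitely many inputs.* Fix $v^*\in\mathbb B$. By (ii), there is $T$ such that each $z\in\mathcal Z$ has an admissible input with $I_T\le-\lambda T-2$.

The set $\mathcal Z$ is dense in the compact set $\bar{\mathcal Z}$. Hence there are an open cover $O_1,\dots,O_J$ of $\bar{\mathcal Z}$, a neighborhood $\mathcal V$ of $v^*$, and smooth inputs $\nu^1,\dots,\nu^J:[0,T]\to(-1,1)^m$ such that

$$
I_T(z,\nu^e,v)\le-\lambda T-1\qquad\text{for }z\in O_e,\ v\in\mathcal V. \tag{17}
$$

Let $\chi_1,\dots,\chi_J$ be a smooth partition of unity subordinate to this cover.

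*Step 2: a density for each system.* Fix $v\in\mathcal V$, and put $\bar\mu=\mu+\alpha\lambda$. With $X$ and $\omega$ evaluated at $(\nu^e(\tau),v)$, let $g^e_\tau$ solve

$$
\partial_\tau g^e+Xg^e+(\operatorname{div}X-\alpha\omega)g^e=\bar\mu g^e,\qquad g^e_0=\chi_e . \tag{18}
$$

The flow consists of diffeomorphisms of $\bar{\mathcal Z}$. The solution is therefore smooth and nonnegative, and along characteristics

$$
g^e_\tau(z(\tau))=\chi_e(z(0))\exp\int_0^\tau(\bar\mu-\operatorname{div}X+\alpha\omega).
$$

By (17), we have $0\le g^e_T\le e^{(\mu+C)T-\alpha}$, where $C$ bounds $|\operatorname{div}X|$. For all large $\alpha$, uniformly in $v\in\mathcal V$, it follows that $\sum_eg^e_T\le\frac12$.

Define

$$
a=\sum_e\int_0^Tg^e_\tau\,d\tau,\qquad c_j=\sum_e\int_0^T\nu^e_j(\tau)\,g^e_\tau\,d\tau .
$$

Then $a>0$, because $\sum_e g_0^e=1$. Also $|c_j|<a$, because the inputs take values in the open cube. Integrating (18) over time and summing over $e$ gives

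$$
R_0+\sum_{i=1}^{\ell}v_iR_i-\bar\mu a=1-\sum_eg^e_T\ge\tfrac12 .
$$

Finitely many neighborhoods $\mathcal V$ cover $\mathbb B$. Thus one integer $\alpha$ has the following property: for every $v\in\mathbb B$, there are smooth functions $(a,c)$ on $\bar{\mathcal Z}$ with

$$
a>0,\qquad |c_j|<a,\qquad R_0+\sum_{i=1}^{\ell}v_iR_i>\bar\mu a . \tag{19}
$$

*Step 3: a polynomial family.* By compactness of $\bar{\mathcal Z}$, a solution of (19) remains a solution for nearby $v$. For fixed $v$, the solutions form a convex cone. A smooth partition of unity in $v$ therefore gives a smooth family $(a,c)(z,v)$ that satisfies (19) on $\bar{\mathcal Z}\times\mathbb B$.

The inequalities are strict and involve only first derivatives. Approximation in the $C^1$ norm lets us take the family to be polynomial in $(\theta,p,v)$. After scaling, we may assume that $a>1$.

*Step 4: one adaptive controller.* Substitute $v=\bar\eta$ in this family. By (7),

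$$
Q-\bar\mu a=\Big(R_0+\sum_{i=1}^{\ell}\eta_iR_i-\bar\mu a\Big)+\frac1N\sum_{i=1}^{\ell}(\eta_i-\partial_i)R_i .
$$

By (19), the first term is positive on the compact set

$$
\mathcal K=\bar{\mathcal Z}\times\{\eta:\|\eta\|=1,\ \eta_0\ge0\}.
$$

The last sum is a polynomial that does not depend on $N$. For large $N$, the polynomials $a-1$, $a\pm c_j$ and $Q-\bar\mu a$ are thus all positive on $\mathcal K$.

We use Putinar's theorem [21]. It states that a finitely generated quadratic module containing a constant minus the sum of the squared variables contains every polynomial that is positive on the set defined by its generators. The module $\bigcup_k\mathcal M_k$ defines $\mathcal K$. It contains $3-\|\theta\|^2-\|\eta\|^2-p^2$, because $1-p^2=(1-p)^2+2p(1-p)$. Hence (8) holds for some $k$. $\square$

### 6.4 Proof of Corollary 3

On the face $p=0$, the equations for $\theta$ and $y$ in (5) describe $\dot x=f^0(x,u,v)$ after a time change. The relevant coordinates are $x_i=e^{r_iy}\theta_i$ and $u_j=\gamma e^{r_{n+j}y}\nu_j$. On the face $p=1$, the same holds for $f^\infty$, with $s$ in place of $r$. So on $\mathcal Z$ and on the two faces, $I_T$ is the change in the logarithmic gauge of $f$, $f^0$ and $f^\infty$, respectively.

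Suppose that statement (ii) of Theorem 2 holds. By (17), $I_T\le-1$ can be achieved from every point of $\bar{\mathcal Z}$. Repeating this shows that all three systems are approximately null controllable.

Conversely, suppose that all three are approximately null controllable for every $v$. For each $(z,v)\in\bar{\mathcal Z}\times\mathbb B$, steer the corresponding system toward the origin and stop when its gauge has first been halved. This gives a finite $T$ and a bounded function $\gamma\nu$ with $I_T<0$. The same function works on a neighborhood of $(z,v)$.

Take a finite subcover, and choose $\gamma$ so large that all its inputs are admissible. From every point, one of them decreases $y$ by a fixed amount within a bounded normalized time. Concatenation gives controllability with rate $0$. $\square$

### 6.5 Proof of Theorem 4

With $\phi=\exp(-(N+1)\sqrt{1+\|\xi\|^2})$, we have $D_ig=-N^{-1}\phi^{-1}\partial_i(\phi g)$. Hence the $D_i$ commute.

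The map $g\mapsto\tilde g$ is linear, commutes with operations in $x$, and satisfies $\widetilde{v_ig}=D_i\tilde g$. Applying it to (11) gives the exact identities

$$
\tilde a=Z_1^\top\tilde P_1Z_1,\qquad b\,Q[\tilde a,\tilde c]=Z_2^\top\tilde P_2Z_2 .
$$

For $e=1,2$, we have $\tilde P_e=P_e(\bar\eta)+O(1/N)$ uniformly on the hemisphere. Both matrices are therefore uniformly positive definite for large $N$. By Lemma 5, the closed loop satisfies $\operatorname{div}(W_v\rho_0\tilde aY_v)>0$ for $x\ne0$.

We finish by adapting Rantzer's argument [6]. Let $(a_\beta,c_\beta)$ be the coefficients of $(a,c)$ as a polynomial in $v$. By interpolation at finitely many points of $\mathbb B$, they satisfy the assumed integrability conditions. Define

$$
\psi(x)=\Big(e^{-\|x\|^2}+C\rho_0^2\|x\|^{-2}\sum_\beta\big(\|a_\beta F\|^2+\|Gc_\beta\|^2\big)\Big)^{1/2}.
$$

This function is smooth and positive for $x\neq0$, and it is integrable outside every ball about the origin.

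For large $C$, the rescaled field $Y^*=(\rho_0\tilde a/\psi)Y_v$ has $x$-component bounded in norm by $\|x\|$. Its $\xi$-component is bounded when $x$ ranges over a compact annulus. Thus $Y^*$ is complete on $(\mathbb R^n\setminus\{0\})\times\mathbb R^\ell$.

Let $\mathfrak m$ be the measure with density $W_v\psi$. Since $W_v\le e^{-\|\xi\|}$, it is finite on each set $\Omega_r=\{\|x\|\ge r\}$ with $r>0$. Since $\operatorname{div}(W_v\psi Y^*)>0$, the flow strictly increases the measure of every set of positive finite measure.

Let $S$ consist of the points of $\Omega_r$ that return to $\Omega_r$ at infinitely many positive integer times. The first-return map is an injection of $S$ into itself. If $\mathfrak m(S)>0$, its image would have larger measure than $S$, which is impossible. Hence $S$ and all its preimages are null sets.

Take $r=1,\frac12,\frac13,\dots$ and use the bound on the $x$-component of $Y^*$. It follows that $x\to0$ along almost every trajectory. In the original time, $\|\dot x\|\le C\|x\|$ near the origin, uniformly in $\xi$. These trajectories are therefore defined for all $t\ge0$. $\square$

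## 7 Conclusion

An exponential factor in the density removes the unknown parameters from the divergence inequality and keeps the design convex. For a bounded set of compatible systems, the resulting SOS hierarchy characterizes informativity for exponential stabilization in normalized time, with a prescribed rate and input bound. It is feasible exactly when each compatible system can achieve the requirement by open-loop control.

The guarantee for every initial state uses randomization. The theorems give no useful bounds on the degrees or on the overshoot constant, and we have not tested the programs numerically. An exact convex treatment of systems that are stabilizable only more slowly than the normalized time requires, and of disturbances acting during operation, remains to be found.
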